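# PAC-Bayesian Bounds for Multi-class Learning: How the Logarithmic Term Depends on the Cost Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the logarithmic term of the multi-class PAC-Bayes theorem can be reduced for a given cost matrix with $s$ distinct values. The published coefficients of $\ln n$ are $s-1$ and $(s-1)/2$. From the way the costs are spread over the true classes we define a multiple $\gamma$ of $1/4$, lying between $(s-1)/4$ and $(s-1)/2$. For a fixed matrix and confidence level, and up to $O(\ln\ln n)$, $\gamma$ is the optimal worst-case coefficient when the divergence is averaged over the posterior. For the divergence of the Gibbs classifier, the optimal coefficient lies between $\gamma-1/2$ and $\gamma$ and is never below $(s-2)/4$. This last value is attained by class-weighted losses with at least three classes and distinct weights. We also prove that computing $\gamma$ is NP-hard.

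## 1 Introduction

PAC-Bayes bounds originate with McAllester (1998). In the binary kl bound (Seeger, 2002), Maurer (2004) lowered the additive term to $\ln(2\sqrt n/\delta)$. Langford (2002) asked whether its dependence on $n$ is needed, and Foong et al. (2021) studied the limits of the usual proof. Benabbou and Lang (2017) treated multi-class losses with $s$ values, allowing asymmetric costs and a reject option. Their additive term is $(s-1)\ln n+O(1)$. Adams et al. (2024) reduced it to $\frac{s-1}2\ln n+O(1)$, the best published value we know. Their argument evaluates an exponential moment exactly, so that step cannot be sharpened.

Both multi-class results see the cost matrix only through $s$. Yet all classifiers face the same true labels, and a given label can produce only some of the costs. Morvant et al. (2012) use the label counts to bound the norm of a confusion matrix. In this paper we determine their effect on the logarithmic term.

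Let $Y\subseteq C$ be the finite sets of true and predicted classes. The cost matrix $Q:C\times Y\to[0,1]$ satisfies $Q(y,y)=0$ and takes the values $0=q_1<\dots<q_s=1$. A *problem* consists of an input space, a distribution of examples $(x,y)$, a set $H$ of classifiers and a prior $\mathfrak B$ on $H$. Given $n$ i.i.d. examples, the *category* $t_i(h)$ is the index of the cost of $h$ on example $i$. Let $p(h)$ be the distribution of this category and $\kappa(h)$ its empirical distribution. Their averages under a posterior $\mathfrak Q$ are $p(\mathfrak Q)$ and $\kappa(\mathfrak Q)$. With $kl(\kappa\|p)=\sum_j\kappa_j\ln(\kappa_j/p_j)$, define
$$G=\sup_{\mathfrak Q}\big\{n\,kl(\kappa(\mathfrak Q)\|p(\mathfrak Q))-KL(\mathfrak Q\|\mathfrak B)\big\},$$
$$\bar G=\sup_{\mathfrak Q}\big\{n\,E_{h\sim\mathfrak Q}\,kl(\kappa(h)\|p(h))-KL(\mathfrak Q\|\mathfrak B)\big\},$$
where the suprema are over posteriors of finite $KL$. By convexity, $0\le G\le\bar G$.

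Fix $\delta\in(0,1)$. Let $\Gamma_n$ be the least number such that $\Pr(G\le\Gamma_n)\ge1-\delta$ in every problem with cost matrix $Q$. This is the best possible additive term in Theorem 1 of Benabbou and Lang. Define $\bar\Gamma_n$ likewise from $\bar G$, which is the quantity that both published proofs actually bound.

Let $A_y=\{j: Q(c,y)=q_j\text{ for some }c\}$ and $A(I)=\bigcup_{y\in I}A_y$. A *table* is a nonnegative matrix $N$, indexed by nonempty sets $I\subseteq Y$ and $J\subseteq\{1,\dots,s\}$, with no zero row or column, and with $N_{yj}=0$ whenever $j\notin A_y$. We define
$$\gamma=\max_{N}\ \frac{|A(I)|+|J|-2\operatorname{rank}N}{4}.\tag{1}$$
Up to $O(\ln\ln n)$, Theorems 1 to 3 give, for every cost matrix,
$$\bar\Gamma_n=\gamma\ln n,\qquad \max\Big\{\gamma-\frac12,\ \frac{s-2}4\Big\}\ln n\le\Gamma_n\le\gamma\ln n .$$
We do not close the remaining gap for every matrix. Theorem 4 closes it for the first and last families below. The entries are coefficients of $\ln n$, for $|Y|\ge3$.

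| Nonzero costs | Benabbou and Lang | Adams et al. | Optimal for $\Gamma_n$ |
|---|---|---|---|
| One distinct weight per true class | $s-1$ | $(s-1)/2$ | $(s-2)/4$ |
| The same, plus one further cost for rejection | $s-1$ | $(s-1)/2$ | between $(s-2)/4$ and $s/4$ |
| All off-diagonal entries, distinct, $\lvert C\rvert\ge4$ | $s-1$ | $(s-1)/2$ | $(s-1-\lvert Y\rvert)/2$ |

The quarters arise as follows. Label counts stay within $O(\sqrt n)$ of their means, which constrains the frequent categories. A category occurring about $\sqrt n$ times escapes this constraint, but it has only about $n^{1/4}$ distinguishable frequencies. Similar boundary exponents occur in Bayesian mixture models (Watanabe, 2009; Rousseau and Mengersen, 2011).

Throughout, $n$ is large, $\ell=\ln n$ and $\varepsilon=\ell/\sqrt n$. We write $a\lesssim b$ for $a\le\ell^{O(1)}b$. Implied constants depend only on $Q$ and $\delta$. We use the variational formulas
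$$\sup_{\mathfrak Q}\{E_{\mathfrak Q}\phi-KL(\mathfrak Q\|\mathfrak B)\}=\ln E_{\mathfrak B}e^\phi,\qquad kl(\kappa\|p)=\sup_{w>0}\Big\{\sum_j\kappa_j\ln w_j-\ln(w\cdot p)\Big\}.\tag{2}$$
We also use $kl(\kappa\|p)\ge\sum_j(\sqrt{\kappa_j}-\sqrt{p_j})^2$. Together with the kl tail bound of Hoeffding (1963, Theorem 1), it shows that an average $\bar X$ of $n$ independent indicators satisfies
$$\Pr\big(|\sqrt{\bar X}-\sqrt{E\bar X}|>\varepsilon\big)\le2e^{-\ell^2}.\tag{3}$$

## 2 PAC-Bayes Generalization Bound for a Given Cost Matrix

We first compare $\gamma$ with a covering problem. For $W\subseteq Y$, let $U(W)$ be the number of categories $j\ne1$ outside $A(W)$. Put
$$\beta=\min_{W\subseteq Y}\{2|W|+U(W)\},\qquad\gamma_0=\frac{s-1}2-\frac\beta4 .$$

**Lemma 1:** *We have $\gamma_0\le\gamma\le\gamma_0+\frac12$ and $\frac{s-1}4\le\gamma\le\frac{s-1}2$. If an optimal table has a row supported on $\{1\}$, then $\gamma=\gamma_0$.*

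***Proof:*** If $W$ indexes a row basis of a table, then $J\subseteq A(W)$. The value of the table is therefore at most $(2s-U(W)-2|W|)/4\le\gamma_0+\frac12$. If some row is supported on $\{1\}$, include it in the basis and let $W$ index the other basis rows. The rank is now $|W|+1$, and the bound becomes $\gamma_0$.

Conversely, let $W$ attain $\beta$, and give each row $y\in W$ the support $A_y$. If $U(W)>0$, add all other rows with support $\{1\}$. This table has value at least $\gamma_0$. The remaining bounds follow from $\beta\le s-1$ and $\operatorname{rank}N\ge1$. ∎

For $\theta$ in the probability simplex, let $L_h(\theta)=\prod_i\theta_{t_i(h)}/p_{t_i(h)}(h)$. By (2),
$$e^{\bar G}=E_{h\sim\mathfrak B}\sup_\theta L_h(\theta).\tag{4}$$
Let $\pi$ be the distribution of the label and $n_y$ the number of examples with label $y$. The event
$$\mathcal E=\{|\sqrt{n_y/n}-\sqrt{\pi_y}|\le\varepsilon\text{ for all }y\}$$
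does not depend on $h$. By (3), it fails with probability at most $2|Y|e^{-\ell^2}$.

For fixed $h$, let $T_{yj}$ be the probability of label $y$ given category $j$. If $p_j(h)=0$, take any distribution on $\{y:j\in A_y\}$. Then $Tp(h)=\pi$. We define
$$K_h=\{\theta:|\sqrt{(T\theta)_y}-\sqrt{\pi_y}|\le3\varepsilon\text{ for all }y\}.$$
For a subset $K$ of the simplex, let $\mathcal N(K)$ be the number of cubes of the grid of side $\varepsilon$ that meet $\{(\sqrt{\theta_j})_j:\theta\in K\}$.

**Lemma 2:** *For every $h$ and $K$,*
$$E\sup_{\theta\in K}L_h(\theta)\lesssim\mathcal N(K),\qquad E\Big[1_{\mathcal E}\sup_{\theta\notin K_h}L_h(\theta)\Big]\le1 .$$

***Proof:*** The first expectation is at most the Shtarkov (1987) sum $\sum_k\sup_{\theta\in K}\mathrm{Mult}(k;\theta)$ over count vectors $k$. It suffices to bound this sum by $O(1)$ when $\sqrt\theta$ ranges over a cube of side $n^{-1/2}$. In terms of Poisson probabilities,
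$$\mathrm{Mult}(k;\theta)=\prod_j\mathrm{Poi}(k_j;n\theta_j)\big/\mathrm{Poi}(n;n).$$
Some coordinate of $\theta$ exceeds $1/(2s)$ throughout the cube. Its factor is $O(n^{-1/2})$, which cancels the denominator, and its count is determined by the others. For each other coordinate, $\sqrt\lambda=\sqrt{n\theta_j}$ ranges over an interval of length one. Hence
$$\sum_{k_j}\sup_\lambda\mathrm{Poi}(k_j;\lambda)\le1+\int\sum_{k_j}|\partial_\lambda\mathrm{Poi}(k_j;\lambda)|\,d\lambda\le1+\int\lambda^{-1/2}d\lambda\le3 .$$

The second expectation is at most $\sum_k\Pr(\mathcal E\mid k)\sup_{\theta\notin K_h}\mathrm{Mult}(k;\theta)$. Given the categories, the labels are independent, with mean frequencies $Tk/n$. If $|\sqrt{(Tk/n)_y}-\sqrt{\pi_y}|>2\varepsilon$ for some $y$, then $\Pr(\mathcal E\mid k)\le2e^{-\ell^2}$ by (3).

Otherwise, note that the seminorm $\|\xi\|_y=(\sum_jT_{yj}\xi_j^2)^{1/2}$ is at most $\|\xi\|_2$. Every $\theta\notin K_h$ thus has $\|\sqrt\theta-\sqrt{k/n}\|_2>\varepsilon$, and $\mathrm{Mult}(k;\theta)\le e^{-n\,kl(k/n\|\theta)}\le e^{-\ell^2}$. There are at most $(n+1)^s$ vectors $k$. ∎

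**Lemma 3:** *Uniformly over problems and classifiers, $\mathcal N(K_h)\lesssim n^\gamma$.*

***Proof:*** The cubes being counted lie in
$$\Omega=\{\xi\in[0,2]^s:\ |\|\xi\|_y-\sqrt{\pi_y}|\le(3+\sqrt s)\varepsilon\text{ for all }y\}.$$
Cover $[0,2]$ by $[0,\varepsilon]$ and $O(\ell)$ intervals $[X/2,X]$ with $\varepsilon\le X\le2$. It suffices to show that $\Omega$ has volume $O(\varepsilon^{s-2\gamma})$ in each product box.

Fix a box, and let $J$ be the set of coordinates whose interval has the form $[X_j/2,X_j]$. The case $J=\emptyset$ is immediate. We fix the other coordinates, whose integration contributes $\varepsilon^{s-|J|}$.

For $j\in J$ choose $y(j)$ with $T_{y(j)j}\ge1/|Y|$, and let $I$ be the set of these labels. For $y\in I$ and $j\in J$ put
$$R_y^2=\sum_{j\in J}T_{yj}X_j^2,\qquad M_{yj}=T_{yj}X_j^2/R_y^2,\qquad m_j=\max_{y\in I}M_{yj}.$$
The rows of $M$ sum to one, and $\varepsilon/\sqrt{|Y|}\le R_y=O(1)$. Substitute $\xi_j^2=X_j^2x_j$ with $x_j\in[1/4,1]$. Since $X_j^2\le|Y|R_{y(j)}^2m_j$, the Jacobian is at most
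$$\prod_{j\in J}X_j=O\Big(\prod_{y\in I}R_y\prod_{j\in J}\sqrt{m_j}\Big).$$

In the box, $\|\xi\|_y=O(R_y)$. So membership in $\Omega$ confines $(Mx)_y$ to an interval of length $O(\varepsilon/R_y)$. For any invertible $r\times r$ submatrix $M'$, the volume in $x$ is therefore $O\big(\varepsilon^r/(|\det M'|\prod_{y\in I}R_y)\big)$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, and let $r$ be the number exceeding $\varepsilon$. By the Cauchy–Binet formula, some $r\times r$ minor has absolute value at least a constant times $\sigma_1\cdots\sigma_r$. The empty minor is taken to be $1$. The volume of $\Omega$ in the box is thus
$$O\Big(\varepsilon^{s-|J|}\prod_{j\in J}\sqrt{m_j}\prod_{i:\sigma_i>\varepsilon}\frac\varepsilon{\sigma_i}\Big).\tag{5}$$

We now compare (5) with (1) at every scale. On given index sets, the tables with all column maxima equal to $1$ and all row maxima at least $1/s$ form a compact set. If this set contains no matrix of rank at most $r$, then $\sigma_{r+1}$ is bounded away from zero on it. Choose $c_0\in(0,1)$ below these finitely many bounds. It depends only on $Q$.

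For $\varepsilon<u<1/s$, let $J_u=\{j:m_j>u\}$ and $r_u=\#\{i:\sigma_i>c_0u\}$. Keep the columns $J_u$ of $M$ and divide column $j$ by $m_j$. Each row keeps an entry at least $1/s$, so the result lies in one of the compact sets above. Its $(r_u+1)$-th singular value is at most $c_0$. Hence some table on $I\times J_u$ has rank at most $r_u$. Since $J\subseteq A(I)$, definition (1) gives
$$s-2\gamma\le(s-|J|)+\tfrac12|J\setminus J_u|+r_u .$$
Integrating against $du/u$ over $(\varepsilon,1/s)$, we get
$$(s-2\gamma)\ln\frac1\varepsilon\le(s-|J|)\ln\frac1\varepsilon+\frac12\sum_{j\in J}\ln\frac1{m_j}+\sum_{i:\sigma_i>\varepsilon}\ln\frac{\sigma_i}\varepsilon+O(1).$$
So (5) is $O(\varepsilon^{s-2\gamma})$. ∎

Lemmas 2 and 3 yield a PAC-Bayes theorem adapted to the cost matrix.

**Theorem 1:** *For every cost matrix there are constants $c$ and $n_0$ such that, in every problem, for $n\ge n_0$ and $1/n\le\delta<1$,*
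$$\Pr\Big(\forall\mathfrak Q:\ E_{h\sim\mathfrak Q}\,kl(\kappa(h)\|p(h))\le\frac{KL(\mathfrak Q\|\mathfrak B)+\gamma\ln n+c\ln\ln n+\ln\frac1\delta}n\Big)\ge1-\delta .$$
*The same bound holds for $kl(\kappa(\mathfrak Q)\|p(\mathfrak Q))$.*

***Proof:*** By (4) and Lemmas 2 and 3, $E[1_{\mathcal E}e^{\bar G}]\lesssim n^\gamma$, with constants independent of $\delta$. Also $\Pr(\mathcal E^c)\le\delta/2$. Apply Markov's inequality at level $\delta/2$. ∎

## 3 PAC-Bayes Lower Bounds for a Given Cost Matrix

In both constructions of this section, each label has its own set of $n^3$ *names*, and the input contains a uniformly drawn name of its label. A classifier can therefore produce any prescribed category in $A_y$ on such an input.

We call a sample *regular* if its names are distinct and $|n_y-n\pi_y|\le\Lambda\sqrt n$ for all $y$. We fix $\Lambda$ so that this has probability at least $(1+\delta)/2$. On a regular sample, any numbers $Z_y=1+O(n^{-1/2})$ satisfy
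$$\sum_yn_y\ln Z_y-n\ln\sum_y\pi_yZ_y\ge\sum_y(n_y-n\pi_y)(Z_y-1)-\sum_yn_y(Z_y-1)^2\ge-O(1).\tag{6}$$

**Theorem 2:** *For every cost matrix and fixed $\delta\in(0,1)$, $\bar\Gamma_n=\gamma\ln n+O(\ln\ln n)$.*

***Proof:*** Only the lower bound remains. Take an optimal table $N$ with total sum one and column sums $\theta^0$, and put $B=A(I)\setminus J$. For $j\in J$ let $T_{yj}=N_{yj}/\theta^0_j$. For $j\in B$ let column $j$ of $T$ be the point mass at some $y\in I$ with $j\in A_y$. Put
$$p=(1-|B|n^{-1/2})\theta^0+n^{-1/2}1_B,\qquad\pi=Tp .$$
The input is just the name. The prior assigns categories to names independently, giving category $j$ to a name of label $y$ with probability $p_jT_{yj}/\pi_y$.

Consider the vectors $\theta=(1-\sum_jx_j)(\theta^0+u)+x$. Here $x\in[0,n^{-1/2}]^B$, and $u\in\mathbb R^J$ lies in a small fixed ball and satisfies $Tu=0$. The columns of $T$ sum to one, so each $\theta$ is a probability vector. Moreover $Z_y=(T\theta)_y/\pi_y=1+O(n^{-1/2})$ for $y\in I$. Taking grids in $u$ and $\sqrt x$, we obtain a set $\Theta$ of such vectors, whose square roots are more than $4\varepsilon$ apart in the maximum norm, with
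$$|\Theta|\gtrsim n^{(|J|-\operatorname{rank}N)/2+|B|/4}=n^\gamma .$$

Fix a regular sample. Weighting the prior by $L_h(\theta)$ gives a measure of total mass $\prod_yZ_y^{n_y}$, which is bounded below by (6). After normalization the categories are independent, and $\kappa_j$ has mean
$$\theta_j\sum_yT_{yj}\frac{n_y}{n(T\theta)_y}=\theta_j(1+O(n^{-1/2})).$$
By (3), at least half of the mass lies on $H_\theta=\{h:\|\sqrt{\kappa(h)}-\sqrt\theta\|_\infty\le2\varepsilon\}$. These sets are disjoint, so (4) gives $e^{\bar G}\ge\sum_{\theta\in\Theta}E_{\mathfrak B}[1_{H_\theta}L_h(\theta)]\gtrsim n^\gamma$. ∎

This argument adds contributions from many values of $\theta$. To make $G$ large, we concentrate the gain on one value selected by the sample.

A *design* consists of the following data, all independent of $n$:

- A set $I\subseteq Y$ and a *default* category $b_y\in A_y$ for each $y\in I$.
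- Disjoint sets $J$ and $B$ of categories, not both empty and containing no default. Each $j\in J\cup B$ has an *owner* $y(j)\in I$ with $j\in A_{y(j)}$.
- Numbers $a_{yj}\ge0$ for $y\in I$ and $j\in J$, zero when $j\notin A_y$, with $a_{y(j)j}>0$ and $\sum_ja_{yj}\le1/8$.

Let $V$ be the space of $v\in\mathbb R^J$ for which $\sum_{j\in J}a_{yj}v_j$ depends on $y$ only through $b_y$. We require $(1,\dots,1)\in V$.

**Lemma 4:** *For every design, $\Gamma_n\ge\zeta\ln n-O(\ln\ln n)$, where $\zeta=\frac{\dim V-1}2+\frac{|B|}4$ if $J\ne\emptyset$, and $\zeta=\frac{|B|-1}4$ if $J=\emptyset$.*

***Proof:*** We construct a problem at random. Its prior uses a separate additive sharing for each member of a family of sets, a device from secret sharing (Ito et al., 1987).

*Step 1: the parameters.* Labels are uniform on $I$, and $\bar n=n/|I|$. For $j\in B$, put $a_{y(j)j}=n^{-1/2}$ and $a_{yj}=0$ for other $y$. Write $a_j=a_{y(j)j}$.

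Let $F$ consist of $B$ and of $\dim V$ coordinates in $J$ that parametrize $V$. For $j\in F$, put $m_j=n$ if $j\in J$ and $m_j=\sqrt n$ if $j\in B$. Thus $\bar na_j$ has the order of $m_j$. Put $k_j=\lceil\sqrt{m_j}/\ell\rceil$.

Consider the points $v\in V\times\mathbb R^B$ with
$$v_j=1+g_j\ell^3/\sqrt{m_j},\qquad g_j\in\mathbb Z,\quad0\le g_j\le\sqrt{m_j}/\ell^4\qquad(j\in F).$$
All their coordinates are $1+o(1)$. Let $\Theta$ be the largest level set of $\sum_jg_j$. This sum takes $O(\sqrt n)$ values, and $O(n^{1/4})$ values if $J=\emptyset$. Hence $|\Theta|\gtrsim n^\zeta$. For distinct $v,v'\in\Theta$ there is $j\in F$ with $g_j'>g_j$, and for this $j$,
$$(v_j/v_j')^{k_j}\le e^{-\ell^2/2}.\tag{7}$$

*Step 2: the problem.* For each $v\in\Theta$ and $j\in F$, form a family $\mathcal D_{v,j}$. It includes each set of $k_j$ names of label $y(j)$ independently, with probability
$$\frac{k_j!}{\ell\,(\bar na_jv_j)^{k_j}}.$$
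A *witness of colour $v$* is a tuple $\omega=(D_j)_{j\in F}$ with $D_j\in\mathcal D_{v,j}$. We also regard it as the set of pairs $(z,j)$ with $z\in D_j$. Witnesses of different colours count as distinct. Put
$$\psi_v=\prod_{j\in F}(a_jv_j)^{k_j},\qquad\lambda=|\Theta|/\ell^{s+1},\qquad\mu_\omega=\lceil\lambda/\psi_v\rceil,\qquad\mathcal R=\prod_\omega\mathbb Z/\mu_\omega\mathbb Z .$$

An input is a triple $(z,u,r)$. Here $z$ is the name, and $u\in\mathbb R/\mathbb Z$ and $r\in\mathcal R$ are independent and uniform.

A classifier has an offset $u_z\in\mathbb R/\mathbb Z$ and keys $r_{z,j}\in\mathcal R$, for every name $z$ and $j\in J\cup B$. Under the prior, the offsets are independent and uniform. Independently of them, the keys are uniform subject to
$$\sum_{(z,j)\in\omega}r_{z,j}(\omega)=0\quad\text{for every witness }\omega .$$
For each $y$, fix disjoint arcs $U_{yj}$ of lengths $a_{yj}/n^2$. On an input of label $y$, the classifier produces category $j$ if $u-u_z\in U_{yj}$ and $r=r_{z,j}$. Otherwise it produces $b_y$.

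Given $y$, category $j\in J\cup B$ thus has probability $\eta a_{yj}$, where $\eta=1/(n^2|\mathcal R|)$. In particular, all classifiers have the same vector $p$.

*Step 3: one witness suffices.* Fix the names and labels of a regular sample. Identify a sequence of categories $t=(t_i)$ with the set of pairs $(z_i,t_i)$ for which $t_i\ne b_{y_i}$.

For $v\in\Theta$ put $w_j=v_j/\eta$ on $J\cup B$, put $w_{b_y}=1-\sum_{j\in J}a_{yj}v_j$, and set the remaining weights to $1$. This is consistent by the definition of $V$. Let
$$Z_y=1+\sum_{j\in B}a_{yj}v_j=1+O(n^{-1/2}).$$
Then $w\cdot p\le\sum_y\pi_yZ_y$. Let $\nu_v$ be the product law on sequences $t$ that gives example $i$ category $j\in J\cup B$ with probability $a_{y_ij}v_j/Z_{y_i}$, and its default with probability $w_{b_{y_i}}/Z_{y_i}$.

A witness $\omega$ of colour $v$ is *good* if
$$\nu_v(\omega\text{ is contained in }t\text{, and no other witness is})\ge\psi_v/2 .$$
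A good witness *passes* if the inputs satisfy $\sum_{(z_i,j)\in\omega}r_i(\omega)=0$.

Suppose that $\omega$ is good and passes, and that it is the only witness contained in $t$. The keys indexed by $t$ then match the inputs with prior probability $\mu_\omega|\mathcal R|^{-|t|}$. Indeed, their $\omega$-coordinates obey one constraint, which the inputs satisfy. Every other constraint involves a key outside $t$, and so does not restrict the keys in $t$. Requiring also that the other examples fall in no arc, we get
$$\mathfrak B\big(t(h)=t\big)\ge(1-n^{-2})^n\mu_\omega\prod_{(z_i,j)\in t}\eta a_{y_ij}.$$
Multiply by $\prod_iw_{t_i}$ and sum over these $t$. By (2) and (6),
$$e^G\ge\frac{E_{\mathfrak B}\prod_iw_{t_i(h)}}{(w\cdot p)^n}\ge\frac{\mu_\omega\psi_v}4\cdot\frac{\prod_yZ_y^{n_y}}{(\sum_y\pi_yZ_y)^n}\gtrsim n^\zeta.\tag{8}$$

*Step 4: such a witness exists.* Call a witness a *candidate* if all its names occur in the sample, and give it the weight $\psi_v$ of its colour.

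The number of members of $\mathcal D_{v,j}$ inside the sample is binomial. Since $k_j=o(\sqrt n)$, its mean is $(1+o(1))/(\ell(a_jv_j)^{k_j})$, which exceeds every power of $n$. By independence, Chebyshev's inequality and a union bound, the total weight of the candidates is
$$(1+o(1))\,|\Theta|\,\ell^{-|F|},\tag{9}$$
both in expectation and with probability $1-o(1)$. Candidates whose sets $D_j$ overlap account for a fraction $O(\max_jk_j^2/n)=o(1)$ of the expectation.

Fix a disjoint tuple $\omega$ in the sample, and condition on its being a witness of colour $v$. We have $\nu_v(\omega\subseteq t)=(1+o(1))\psi_v$. Given $\omega\subseteq t$, the expected number of $k_j$-sets of examples with label $y(j)$ and category $j$ is at most
$$\sum_i\binom{k_j}i\frac{(n_{y(j)}a_jv_j)^{k_j-i}}{(k_j-i)!}\le\frac{(n_{y(j)}a_jv_j+k_j)^{k_j}}{k_j!}\le\frac{2(\bar na_jv_j)^{k_j}}{k_j!}.$$
The last step uses regularity and $k_j^2=o(m_j)$. The probability that one of these sets belongs to $\mathcal D_{v',j}$, excluding $D_j$ itself when $v'=v$, is therefore at most $(2/\ell)(v_j/v_j')^{k_j}$.

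Sum this over $j$ for $v'=v$, and use (7) for the polynomially many $v'\ne v$. The conditional probability that $t$ contains a second witness is $o(1)$. By Markov's inequality over the random families, $\omega$ is good with probability $1-o(1)$.

The candidates that are not good thus carry a fraction $o(1)$ of the expected weight (9). With probability $1-o(1)$, the good witnesses have total weight at least $|\Theta|\ell^{-s}/2$. Since $\mu_\omega\le2\lambda/\psi_v$, this gives $\sum_{\omega\text{ good}}1/\mu_\omega\ge\ell/4$.

Goodness does not depend on the $r_i$. Good witnesses therefore pass independently, with probabilities $1/\mu_\omega$, and one passes with probability $1-o(1)$. So (8) holds with probability greater than $\delta$ over the families and the sample. The same is then true for some fixed choice of the families. ∎

**Theorem 3:** *For every cost matrix and fixed $\delta\in(0,1)$,*
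$$\Gamma_n\ge\max\Big\{\gamma-\frac12,\ \frac{s-2}4\Big\}\ln n-O(\ln\ln n).$$

***Proof:*** The design with $I=Y$, all defaults equal to $1$, $J=\emptyset$ and $B=\{2,\dots,s\}$ gives $(s-2)/4$.

Let $N$ be an optimal table on $I\times J_0$, and suppose first that no row is supported on $\{1\}$. Take all defaults equal to $1$, $J=J_0\setminus\{1\}$ and $B=A(I)\setminus(J\cup\{1\})$. Obtain $a$ from the columns $J$ of $N$ by scaling each row to sum $1/8$. Then $\dim V=|J|-\operatorname{rank}a+1$, so
$$\zeta=\frac{|A(I)|-1+|J|-2\operatorname{rank}a}4\ge\gamma-\frac12 .$$

Otherwise $\gamma=\gamma_0$ by Lemma 1. Let $W$ attain $\beta$. If $W=\emptyset$, then $\gamma=(s-1)/4$ and the first design suffices.

If $W\ne\emptyset$, partition $A(W)\setminus\{1\}$ into sets $C_y\subseteq A_y$, $y\in W$. Each has at least two elements, since otherwise removing $y$ would improve $W$. For $y\in W$, make one element of $C_y$ the default and put the others in $J$, with $a_{yj}=1/(8s)$. All other entries of $a$ are zero. Labels outside $W$ have default $1$ and own the $U(W)$ uncovered categories, which form $B$. Then $V=\mathbb R^J$ and $|J|=s-1-U(W)-|W|$, so $\zeta=\gamma_0-\frac12$. ∎

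## 4 PAC-Bayes Bound for Costs Not Shared Between Classes

In this section $|Y|\ge3$, and the sets $A_y\setminus\{1\}$ are disjoint and have a common size $d$, with $d=1$ or $d\ge3$. The case $d=1$ is the class-weighted loss with distinct weights. The case $d=|C|-1$ is a matrix with distinct positive off-diagonal entries. We put
$$\gamma_*=\frac{|Y|-1}4\quad(d=1),\qquad\gamma_*=\frac{|Y|(d-1)}2\quad(d\ge3).$$

Let $\tau_y=36\varepsilon(\sqrt{\pi_y}+\varepsilon)$ and $K_h^+=\{\theta:|(T\theta)_y-\pi_y|\le\tau_y\text{ for all }y\}$. Points of $K_h$ satisfy these constraints with $\tau_y/4$ in place of $\tau_y$. A *slice* is a set $\{\theta\in K_h^+:x\le\theta_j\le x+1/n\}$.

**Lemma 5:** *For these matrices, every slice $K$ satisfies $\mathcal N(K)\lesssim n^{\gamma_*}$.*

***Proof:*** Write $S_y=\sum_{j\in A_y\setminus\{1\}}\theta_j$, so that $(T\theta)_y=T_{y1}\theta_1+S_y$. We use the following fact. If the sum of $d'\ge2$ coordinates is confined to an interval of length $O(\varepsilon)$, their square roots meet $O(\varepsilon^{1-d'})$ cubes. This holds because those cubes lie in a spherical shell of volume $O(\varepsilon)$.

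Suppose $j=1$. Each $S_y$ is confined to an interval of length $O(\varepsilon)$, which settles the case $d\ge3$. For $d=1$, each $\sqrt{S_y}$ meets $O(\varepsilon^{-1/2})$ grid intervals. The sum $\sum_yS_y$ is fixed to within $1/n$, so the largest $\sqrt{S_y}$ is determined to within $O(\varepsilon)$ by the grid intervals of the others. The count is $O(\varepsilon^{-(|Y|-1)/2})$.

Suppose $j\ne1$. Let $\theta^*$ be the maximum of $\theta_1$ on $K_h^+$. For integers $0\le i\le1/\varepsilon$, consider the layer
$$1-(i+1)\varepsilon\le\sqrt{\theta_1/\theta^*}\le1-i\varepsilon .$$
On a layer, $\sqrt{\theta_1}$ and $\sqrt{\theta_j}$ meet $O(1)$ grid intervals. Since $T_{y1}\theta^*\le\pi_y+\tau_y$, each $S_y$ lies in an interval of length $6\tau_y$ and is at least $i\varepsilon\pi_y-2\tau_y$.

For $d\ge3$, the class of $j$ contributes $O(\varepsilon^{2-d})$ cubes and every other class contributes $O(\varepsilon^{1-d})$. Summing over the $O(1/\varepsilon)$ layers gives $O(\varepsilon^{-|Y|(d-1)})$.

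For $d=1$, $\sqrt{S_y}$ lies in an interval of length
$$O\big(\tau_y/\sqrt{i\varepsilon\pi_y+\tau_y}\big)=O\big(\sqrt{\varepsilon/(i+1)}\big).$$
To check this, use $\tau_y=O(\varepsilon^2)$ if $\pi_y\le\varepsilon^2$, and $\varepsilon\pi_y\le\tau_y=O(\varepsilon\sqrt{\pi_y})$ otherwise. The count is therefore $O\big(\sum_i((i+1)\varepsilon)^{-(|Y|-1)/2}\big)$. This is $\lesssim n^{\gamma_*}$ because $|Y|\ge3$. ∎

To pass from slices to all of $K_h$, we use the resampling operator $P_\rho$. It averages a function of the sample after independently keeping each example with probability $\rho$ and redrawing it otherwise. It preserves expectations and satisfies $P_\rho P_{\rho'}=P_{\rho\rho'}$. Comparing the probabilities of each kept set gives
$$P_\rho f\le(\rho/\rho')^nP_{\rho'}f\qquad(f\ge0,\ \rho'\le\rho).\tag{10}$$

The next lemma combines the semigroup maximal inequality (Stein, 1970) with the Rademacher–Menshov dyadic decomposition. Spector and Stockdale (2026) prove a related logarithmic bound for the heat semigroup by another method.

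**Lemma 6:** *For any family of at most $n^{3s}$ nonnegative functions $f_i$ of the sample and any $\lambda>0$,*
$$\Pr\Big(\sum_i\sup_{1/4\le\rho\le1}P_\rho f_i\ge\lambda\Big)\lesssim\frac1\lambda\sum_iEf_i .$$

***Proof:*** Put $\alpha=1+1/\ell$. Realize $P_\rho$ by keeping the examples whose independent uniform marks are at most $\rho$. For fixed marks, the resulting conditional expectations form a martingale in $\rho$. The inequalities of Doob and Minkowski give
$$\big\|\sup_\rho P_\rho g\big\|_\alpha\le(1+\ell)\|g\|_\alpha .$$

Let $P=P_{e^{-1/n}}$ and choose $m$ with $2n<2^m\le4n$. By (10), at the cost of a factor $e$ we may replace each supremum in the statement by $\max_{k<2^m}P^kf_i$.

For one function $f$, put $g_k=\min(P^kf,\lambda)$. Then $Pg_k\le g_{k+1}$, so $D_{ab}=g_b-P^{b-a}g_a$ takes values in $[0,\lambda]$ for $a<b$. Over the dyadic intervals $[a,b]\subseteq[0,2^m]$ of a given length, the expectations $ED_{ab}=Eg_b-Eg_a$ telescope to at most $Ef$. For these intervals,
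$$\sum\|D_{ab}\|_\alpha^\alpha\le\lambda^{\alpha-1}Ef .$$
The binary expansion of $k$ writes $g_k=P^kg_0+\sum P^{k-b}D_{ab}$, with at most one interval of each length. Hence
$$\big\|\max_{k<2^m}g_k\big\|_\alpha\le(m+1)(1+\ell)(\lambda^{\alpha-1}Ef)^{1/\alpha}.$$

Let $g_i^*$ be this maximum for $f_i$. If $\sum_i\max_kP^kf_i\ge\lambda$, then $\sum_ig_i^*\ge\lambda$. By Hölder's inequality, $(\sum_ig_i^*)^\alpha\le e^{3s}\sum_i(g_i^*)^\alpha$. Markov's inequality finishes the proof. ∎

These two lemmas give the exact coefficient.

**Theorem 4:** *Let $|Y|\ge3$, and let the sets $A_y\setminus\{1\}$ be disjoint and of common size $d$, with $d=1$ or $d\ge3$. For fixed $\delta\in(0,1)$,*
$$\Gamma_n=\gamma_*\ln n+O(\ln\ln n).$$

***Proof:*** For $d=1$, $\gamma_*=(s-2)/4$. For $d\ge3$, a table with all allowed entries positive shows that $\gamma-\frac12\ge(s-1-|Y|)/2=\gamma_*$. Theorem 3 thus gives the lower bound.

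For $w>0$, put $\theta_j^{h,w}=w_jp_j(h)/(w\cdot p(h))$ and $\rho_h=1-\min_jw_j/(w\cdot p(h))$. By (2) and Jensen's inequality,
$$e^G\le\sup_wE_{h\sim\mathfrak B}L_h(\theta^{h,w}).$$
We can write $\theta^{h,w}=(1-\rho_h)p(h)+\rho_h\vartheta$, where $\vartheta$ is a probability vector vanishing at a minimizer of $w$. For each $w$, we split the classifiers into three groups.

The first group has $\theta^{h,w}\notin K_h$. Its contribution is at most $E_{\mathfrak B}\sup_{\theta\notin K_h}L_h(\theta)$, whose expectation on $\mathcal E$ is at most $1$ by Lemma 2.

The second group has $\theta^{h,w}\in K_h$, and either $\rho_h\le1/n$ or $\min_j\theta_j^{h,w}\le1/n$. In the first case $|\theta_1^{h,w}-p_1(h)|\le1/n$. So $\theta^{h,w}$ lies in a union of $s+2$ slices that does not depend on $w$. By Lemmas 2 and 5, the supremum over $w$ of this contribution has expectation $\lesssim n^{\gamma_*}$.

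The third group consists of the rest, and its members have all $p_j(h)>0$. For such $h$, let $f_h$ be the supremum of $L_h(\theta)$ over those $\theta\in K_h^+$ with $\theta_j=(1-\sigma)p_j(h)$ for some $j$ and some power of two $\sigma\in[1/n,1]$. By Lemmas 2 and 5, $Ef_h\lesssim n^{\gamma_*}$.

Partition the classifiers with positive $p(h)$ into cells, using a grid of side $n^{-2}$ for the vector $(\ln(p_j(h)/p_1(h)))_{j\ge2}$. For a cell $c$, put $f_c=E_{\mathfrak B}[1_{h\in c}f_h]$.

Fix $w$ and a cell meeting the third group. Within the cell, the values $\rho_h$ differ by at most $3/n^2$. Hence one power of two $\sigma\in[1/n,1]$ satisfies $\rho_h/\sigma\in[1/4,1]$ for all its members in the third group. These ratios differ by at most $3/n$. Let $\rho$ be their infimum.

The vector $\theta'=(1-\sigma)p(h)+\sigma\vartheta$ belongs to $K_h^+$, because $T\theta'-\pi=(\sigma/\rho_h)(T\theta^{h,w}-\pi)$. By the product form of $L_h$ and (10),
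$$L_h(\theta^{h,w})=P_{\rho_h/\sigma}L_h(\theta')\le e^{12}P_\rho f_h .$$
The cell therefore contributes at most $e^{12}\sup_{1/4\le\rho\le1}P_\rho f_c$.

Finally, in the third group $|\ln(p_j(h)/p_1(h))+\ln(w_j/w_1)|\le\ell$ for all $j$. For $u\in\mathbb Z^{s-1}$, let $\mathcal C_u$ be the family of cells within distance $\ell+1$ of $u$ in the maximum norm. For each $w$, a single family contains all the relevant cells. Each family has at most $n^{3s}$ cells, and each cell belongs to $\lesssim1$ families. Lemma 6 and a union bound give
$$\Pr\Big(\exists u:\sum_{c\in\mathcal C_u}\sup_{1/4\le\rho\le1}P_\rho f_c\ge\lambda\Big)\lesssim\frac1\lambda\sum_cEf_c\lesssim\frac{n^{\gamma_*}}\lambda .$$
Together with Markov's inequality for the first two groups, this gives $e^G\lesssim n^{\gamma_*}$ with probability at least $1-\delta$. ∎

## 5 PAC-Bayes Multi-class Bound and Coefficient Estimation

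The new terms can be inserted in the convex program of Benabbou and Lang. Under the conditions of Theorem 1, with probability at least $1-\delta$, every Gibbs risk $q^Tp(\mathfrak Q)$ is at most
$$\max_p\Big\{q^Tp:\ n\,kl(\kappa(\mathfrak Q)\|p)\le KL(\mathfrak Q\|\mathfrak B)+\ln\frac{n^\gamma(\ln n)^c}\delta,\ \ \sum_jp_j=1,\ \ p\ge0\Big\}.$$
The improvement is asymptotic, and we have not made $c$ and $n_0$ explicit. Our lower bounds concern the radius needed for this feasible region to contain $p(\mathfrak Q)$, in the worst case over priors and posteriors. They do not assert that the resulting scalar risk bound is optimal.

For structured matrices, (1) can be evaluated by hand. Consider distinct class weights and one further reject cost common to all classes, with $|Y|\ge3$. A table of rank $r$ has $|J|\le r+2$. Its value is therefore at most $s/4$, unless $r=1$ and $|J|=3$. In that case it has a single row and value $1\le s/4$. The all-ones table on $Y$ and the two common categories attains $s/4$. Thus $\gamma=s/4$, which with Theorems 1 and 3 gives the middle row of the comparison in Section 1.

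For general matrices, the evaluation is hard.

**Theorem 5:** *It is NP-hard to approximate $\gamma$ within any fixed additive constant. The same holds for $\limsup_n\Gamma_n/\ln n$.*

***Proof:*** Take an instance of minimum set cover (Karp, 1972) with optimum $\tau$. Give each element two distinct nonzero costs of its own. Create one true class per set, whose possible costs are zero and the costs of the elements of that set. A polynomial number of predicted classes suffices.

In the definition of $\beta$, leaving an element uncovered costs $2$, as does adding a set that covers it. Hence $\beta=2\tau$. By Lemma 1 and Theorems 1 and 3, both quantities in the statement lie within $1/2$ of $(s-1-\tau)/2$.

Taking $k$ disjoint copies of the instance multiplies $\tau$ by $k$. For a large enough constant $k$, an approximation with fixed additive error determines the original optimum. ∎
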